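# The cost of certifying optimality on an arbitrary convex set

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the feasible set governs the number of oracle calls needed to minimize a nonsmooth convex function and then stop with a guarantee that is valid for every convex objective. The feasible set is any closed convex subset of $\mathbb R^n$, bounded or not, and the oracle is exact. Cost is measured on $M$-Lipschitz objectives whose $\varepsilon$-solutions all lie within distance $R$ of the starting point, with $\kappa=MR/\varepsilon$ above an absolute constant. Up to absolute factors and an additive term of order $\kappa^2\ln\kappa$, the worst-case cost is $\min_d\{d+\kappa^2\ln\omega_d\}$. Here $\omega_d\ge1$ measures, in units of $R$, the Kolmogorov $d$-width of what remains of the feasible set after one half-space cut. The upper bound is attained by a level bundle method that knows neither $M$ nor $R$ and stops by the optimality gap. The lower bound applies to all methods, randomized ones included. If a wrong answer is tolerated with probability $\delta\le1/4$, the same statement holds with the term $d$ replaced by $\min\{d,\kappa^2\ln((d+1)/\delta)\}$.

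**Keywords** Nonsmooth optimization · Level bundle method · Stopping test · Oracle complexity · Kolmogorov width

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Consider the problem

$$f^{\inf}:=\inf_{x\in\mathcal X}f(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $\mathcal X$ is a known closed convex set. An oracle returns $f(x)$ and one subgradient at any given $x$. We place the origin at the starting point, so that $0\in\mathcal X$. An *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $f(x)\le f^{\inf}+\varepsilon$.

Level bundle methods can prove that they have found such a point, because the infimum of the cutting-plane model over $\mathcal X$ is a lower bound for $f^{\inf}$. This *gap test* is one of the features that de Oliveira and Solodov [6] built into their doubly stabilized method. In their experiments, its usefulness varied sharply with the feasible set. It ended 29% of the runs on a family of unconstrained problems, and in the larger instances displayed no finite lower bound was ever found. It ended 72% of the runs on the same objectives over a simplex, and 98% on unit-commitment problems over the unbounded nonnegative orthant.

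This raises the question of which property of $\mathcal X$ makes stopping cheap or expensive. We answer it in the worst-case sense, for every $\mathcal X$ and for all stopping rules.

A *method* is a measurable, possibly randomized, procedure that calls the oracle and may stop and return a point of $\mathcal X$. It is *$\delta$-reliable* if, for **every** convex $f$ and every oracle for $f$, the probability that it returns a point which is not an $\varepsilon$-solution is at most $\delta$. A method that stops by the gap test is $0$-reliable.

Cost is measured on the class $\mathcal F(M,R)$ of $M$-Lipschitz convex functions with $f^{\inf}>-\infty$ whose $\varepsilon$-solutions all have norm at most $R$. Set $\kappa:=MR/\varepsilon$. Let $N$ be the least integer such that some $\delta$-reliable method stops within $N$ calls with probability at least $1/2$, for each $f\in\mathcal F(M,R)$ and each oracle. A method may be tuned to $M$ and $R$, but it must remain reliable when they are wrong. For comparison, merely finding an $\varepsilon$-solution takes $O(\kappa^2)$ calls, and this is sharp on high-dimensional balls [16].

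The relevant geometric quantities are, for $0\le d\le n$ and $\rho>0$,

$$\omega_d(\rho):=\max\Big\{1,\ \inf_{\dim F=d,\ |p|\le1}\ \sup\big\{\operatorname{dist}(x,F)/\rho:\ x\in\mathcal X,\ \langle p,x\rangle\le\rho\big\}\Big\},$$

where $F$ ranges over linear subspaces. Thus we cut $\mathcal X$ by one half-space that contains the ball of radius $\rho$, and take the Kolmogorov $d$-width of the remainder. Write $\omega_d:=\omega_d(R)\in[1,\infty]$ and

$$\Phi:=\min_{0\le d\le n}\Big[\kappa^2\ln(\kappa\,\omega_d)+\min\Big\{d,\ \kappa^2\ln\frac{d+1}{\delta}\Big\}\Big],\tag{2}$$

where the inner minimum is $d$ if $\delta=0$. Our main result is that there are absolute constants $c,C,\kappa_0>0$ such that

$$c\,\Phi\ \le\ N+\kappa^2\ln\kappa\ \le\ C\,\Phi\tag{3}$$

for all $n$, all $\mathcal X$, all $\kappa\ge\kappa_0$ and all $\delta\in[0,1/4]$. Under these assumptions, the following consequences stand out:

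- If $\mathcal X$ has diameter $D\ge R$, the gap can be closed in $O(\kappa^2\ln(\kappa D/R))$ calls. The classical estimate for the level method is $O(\kappa^2D^2/R^2)$.
- For a Lagrangian dual with $a$ free and $b$ nonnegative multipliers, started at zero, the gap can be closed in $O(a+\kappa^2\ln(\kappa(b+1)))$ calls. Equality constraints thus enter linearly and inequality constraints logarithmically. Both dependences are necessary in the sense of (3).
- Accepting a risk of error reduces only the term $d$ in (2). In the sense of (3), it gains nothing on the orthant.

The guarantees for the gap test that we know of are either polynomial in the diameter of $\mathcal X$, as for the level method [14], or grow at least linearly with $n$, as for certificates extracted from cutting-plane schemes [15]. See also [5] for exact certificates in linear programming and [9] for certificates built from compressed cuts. On unbounded sets, level methods still converge [2], and bundle methods can attain optimal rates [7,12]. However, the certificates in [11,12] bound $f^{\inf}$, in general, only once a distance bound or a growth constant is supplied. The lack of provable stopping criteria for proximal bundle methods is pointed out in [7]. We are not aware of earlier matching bounds for general feasible sets.

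Several of our tools are borrowed. The projection estimate in Lemma 2 is standard for level methods [2,14], and its geometric form is related to the linear convergence in [8]. The determinant potential in Lemma 3 is familiar from, e.g., [4]. Probing with a random direction comes from eigenvalue estimation [13], where a factor $\ln n$ also appears and is necessary [20]. Proposition 2 centers a polar set, in the spirit of [1], and uses a classical maximal-volume comparison of widths (see [17]). The hard instances use pieces that are revealed one at a time [16,21] and random polytopes [10].

Section 2 presents the method, and Sect. 3 bounds its cost. Section 4 proves the lower bound, by showing that large widths force $\mathcal X$ to nearly contain either a long orthogonal frame or a large ball. Examples are in Sect. 5, and Sect. 6 discusses what remains open.

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $P_F$ for the orthogonal projector onto $F$. The letters $c,C$ denote positive absolute constants that may change from line to line.

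## 2 A tilted level bundle method

All oracle calls of the method are made at feasible points. At any moment, $\check f$ is the maximum of all linearizations $f(x)+\langle g,\cdot-x\rangle$ obtained so far, $\hat x$ is the best point evaluated, and

$$\ell:=f(\hat x)-\varepsilon,\qquad \mathbb X:=\{x\in\mathcal X:\check f(x)\le\ell\}.$$

The level set $\mathbb X$ can only shrink. If it is empty, then $f^{\inf}\ge\ell$ and $\hat x$ is an $\varepsilon$-solution. This is the gap test.

Since $\mathcal X$ is convex and contains $0$, the supremum in the definition of $\omega_d(\rho)$ is at most $\Lambda$ if and only if

$$\operatorname{dist}(x,F)\le\Lambda\max\{\rho,\langle p,x\rangle\}\quad\text{for all }x\in\mathcal X.\tag{4}$$

It follows that $\omega_d(\rho)\le\max\{1,R/\rho\}\,\omega_d$. Also, $\omega_d(\rho)$ is nonincreasing in $d$, and $\omega_n(\rho)=1$.

The basic operation is a level iteration for the model with a small linear term subtracted. We state it in units in which $\varepsilon=1$, assuming that the oracle has been called at $0$.

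**Procedure** $\mathrm{Tilt}(u,\Gamma)$, for $|u|\le1$ and $\Gamma\ge1$. Set $t\leftarrow1$ and repeat the following.

1. Let $x$ be the point of least norm in $\{x\in\mathcal X:\check f(x)-t\langle u,x\rangle\le\ell\}$. Return if this set is empty or if $t|x|>\Gamma(f(0)-\ell)$.
2. Call the oracle at $x$, and update $\check f$, $\hat x$ and $\ell$.
3. If $f(x)-\ell<2t|x|$, set $t\leftarrow t/2$.

For a unit vector $u$, the procedure removes almost an entire half-space from the level set.

**Proposition 1** *Let $f$ be any convex function. Once $\mathrm{Tilt}(u,\Gamma)$ has returned, every $y\in\mathbb X$ satisfies $\langle u,y\rangle<|y|/\Gamma$. If $u=0$, every $y\in\mathbb X$ satisfies $|y|>\Gamma$.*

*Proof* Let $Y$ be the last set considered by the procedure, and let $\beta:=\Gamma(f(0)-\ell)/t\ge\Gamma$. All points of $Y$ have norm greater than $\beta$. If $u=0$, then $Y=\mathbb X$, which gives the second assertion.

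Suppose that $y\in\mathbb X$ and $\langle u,y\rangle\ge|y|/\Gamma$. Then $y\in Y$, so $z:=\beta y/|y|$ lies on the segment $[0,y]$. By convexity, $\check f(z)\le f(0)$, while $t\langle u,z\rangle\ge f(0)-\ell$. Hence $z\in Y$, contradicting $|z|=\beta$. □

The algorithm has a deterministic variant, and a randomized variant with a parameter $\delta\in(0,1)$.

**Algorithm 1: Tilted level bundle algorithm**

*After every oracle call, stop and return $\hat x$ if $\mathbb X=\emptyset$. If a pass through Steps 2–4 requests more than $K$ calls, interrupt it and go to Step 5.*

**Step 0 (initialization)** Call the oracle at $0$, and then at the point of least norm in $\mathbb X$. Let $t_0$ be the larger norm of the two subgradients, and set $\rho\leftarrow\varepsilon/t_0$. From now on, measure lengths in units of $\rho$ and function values in units of $\varepsilon$. Set $K\leftarrow2$.

**Step 1 (geometry)** In the deterministic variant, set $d\leftarrow\min\{n,\lfloor K/4\rfloor\}$. In the randomized variant, let $d$ minimize $(d+1)\omega_d(\rho)$. If $\omega_d(\rho)=\infty$, go to Step 5. Otherwise set

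$$\Lambda\leftarrow2\omega_d(\rho),\qquad\Gamma\leftarrow10^6(d+1)^3K^6\Lambda,$$

and choose a $d$-dimensional subspace $F$ and a vector $p\in B$ satisfying (4).

**Step 2 (reduction to $F$)** Run $\mathrm{Tilt}(0,\Gamma)$ and $\mathrm{Tilt}(p,\Gamma)$.

**Step 3 (deterministic variant only)** Let $e_1,\dots,e_d$ be an orthonormal basis of $F$. Set $\sigma\leftarrow1/(2000dK^3)$, $\lambda\leftarrow5K^2$ and $m\leftarrow0$.

- **Step 3.1 (spanning)** While some $y\in\mathbb X$ satisfies
$$|\langle g_i,y\rangle|\le\sigma\max_j|\langle e_j,y\rangle|\quad\text{for }i=1,\dots,m,\tag{5}$$
call the oracle at $\lambda y/|y|$, denote the subgradient by $g_{m+1}$, and increase $m$ by one.
- **Step 3.2 (closing)** If $\bar g:=g_1+\dots+g_m\ne0$, run $\mathrm{Tilt}(-\bar g/|\bar g|,\Gamma)$.

**Step 4 (randomized variant only)** Draw $u$ uniformly from the unit sphere of $F$. Run $\mathrm{Tilt}(u,\Gamma/\delta)$ and $\mathrm{Tilt}(-u,\Gamma/\delta)$. Stop and return $\hat x$.

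**Step 5 (loop)** Set $K\leftarrow2K$ and go to Step 1.

We make three observations.

(a) By Proposition 1 and (4), after Step 2 every $y\in\mathbb X$ satisfies

$$|y|>\Gamma,\qquad\operatorname{dist}(y,F)\le\frac\Lambda\Gamma|y|,\qquad|P_Fy|\ge\frac{|y|}2.\tag{6}$$

If $d=0$, this means that $\mathbb X=\emptyset$, so Steps 3 and 4 are reached only with $d\ge1$. Since $\lambda\le\Gamma$, the points evaluated in Step 3.1 are feasible.

(b) The search in Step 3.1 consists of $2d$ convex feasibility problems, one for each vector $\pm e_j$. For polyhedral $\mathcal X$, all subproblems in Steps 2–4 are therefore linear or quadratic programs.

(c) Step 1 makes no oracle calls. We do not address its arithmetic cost for a general $\mathcal X$. For standard sets, good choices of $F$ and $p$ are explicit; see Sect. 5.

## 3 Complexity analysis

We first check reliability, for which only convexity of $f$ may be used.

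**Lemma 1** *The deterministic variant is $0$-reliable, and the randomized variant is $\delta$-reliable.*

*Proof* Only a stop in Step 4 needs attention. The subspaces chosen in Step 1 are not random, so we may draw the vectors $u$ for all passes in advance.

Fix $y\in\mathcal X$. If the algorithm stops in Step 4 with $f(y)\le\ell$, then $y\in\mathbb X$. Proposition 1 and (6) give

$$|\langle u,P_Fy\rangle|<2\delta|P_Fy|/\Gamma.$$

For a unit vector $v\in F$ we have $\mathbb P(|\langle u,v\rangle|<\gamma)\le\gamma\sqrt d$. Hence the displayed event has probability at most $2\delta\sqrt d/\Gamma\le\delta/K$. Summing over $K=2,4,\dots$ shows that a stop in Step 4 with $f(y)\le\ell$ has probability at most $\delta$.

Take $y_j\in\mathcal X$ with $f(y_j)\to f^{\inf}$. A wrong answer means that $\ell>f^{\inf}$ at termination, and then $f(y_j)\le\ell$ for all large $j$. Fatou's lemma completes the proof. □

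For the rest of this section, let $f\in\mathcal F(M,R)$ and $\kappa\ge2$. The set of $\varepsilon$-solutions is nonempty and compact, so there is a minimizer $x^*$, and $|x^*|\le R$. If $x\in\mathcal X$ and $|x|>R$, the segment $[x^*,x]$ leaves $RB$ within distance $2R$ of $x^*$, at a point where $f\ge f^{\inf}+\varepsilon$. By convexity,

$$f(x)-f^{\inf}\ge\frac{\varepsilon}{2R}|x-x^*|\qquad(x\in\mathcal X,\ |x|>R).\tag{7}$$

In Step 0, if the first subgradient has norm below $\varepsilon/R$, then the second point has norm above $R$. By (7), its subgradient has norm at least $\varepsilon/(2R)$. Thus $\varepsilon/(2R)\le t_0\le M$ in all cases, and so $\omega_d(\rho)\le\kappa\omega_d$. In the units of the algorithm, which we now adopt,

$$\varepsilon=1,\qquad\tfrac12\le R\le\kappa,\qquad1\le M\le2\kappa,\qquad MR=\kappa.$$

**Lemma 2** *The procedure $\mathrm{Tilt}(u,\Gamma)$ makes at most $C\kappa^2\ln(\kappa\Gamma)$ oracle calls.*

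*Proof* Suppose that a value $t\le1/(16R)$ is halved after a call at $x$. Since $f(x)-\ell\ge1$, we have $|x|>1/(2t)\ge8R$. Hence $x^*$ was not in the set from which $x$ was chosen, which implies $\ell<f^{\inf}+tR$. By (7),

$$f(x)-\ell\ge\frac{|x|-R}{2R}-\frac1{16}\ge\frac{|x|}{4R}\ge4t|x|.$$

This contradicts the halving rule. Therefore $t>1/(32R)$ throughout.

Now let $x$ and $x^+$ be consecutive points computed with the same $t$, and let $g$ be the subgradient at $x$. The two sets are nested, so $|x^+|^2\ge|x|^2+|x^+-x|^2$. Since $x^+$ satisfies the new cut and $t$ was not halved,

$$2M|x^+-x|\ge\langle g-tu,x-x^+\rangle\ge f(x)-\ell-t|x|\ge\frac{f(x)-\ell}2\ge\max\{\tfrac12,t|x|\}.$$

Consequently $\frac14+t^2|x|^2$ grows by a factor of at least $1+t^2/(8M^2)$ from $x$ to $x^+$.

At each call, $t|x|\le\Gamma(f(0)-\ell)\le\Gamma(\kappa+1)$. So at most $C(M/t)^2\ln(\kappa\Gamma)$ calls are made with a given $t$. It remains to sum over the values $t=2^{-j}>1/(32R)$. □

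Tilting along each basis vector of $F$ would take about $d\kappa^2$ calls. The next lemma shows that Step 3 needs only $O(d)$ calls and a single tilt.

**Lemma 3** *Let $K\ge\kappa$. Then Step 3.1 makes fewer than $2d$ calls. If the pass is not interrupted, $\mathbb X$ is empty by the end of Step 3.*

*Proof* Let $y$ satisfy (5), with $m<2d$, and put $v:=y/|y|$. The subgradient inequality at $\lambda v$ and (7) give

$$\lambda\langle g_{m+1},v\rangle+\kappa\ge f(\lambda v)-f^{\inf}\ge\frac{\lambda-R}{2R}.$$

As $\lambda\ge(4\kappa+2)R$, we obtain $\langle g_{m+1},v\rangle\ge1/(4R)$.

Let $a_i:=P_Fg_i$ and $v':=P_Fv$. By (6), $M|v-v'|\le2K\Lambda/\Gamma\le\sigma$. Hence

$$|\langle a_i,v'\rangle|\le2\sigma\quad(i\le m),\qquad\langle a_{m+1},v'\rangle\ge\frac1{8K}.$$

Consider the operator $S_m:=\sigma^2I+\sum_{i\le m}a_ia_i^\top$ on $F$. By the Cauchy–Schwarz inequality,

$$\frac{\det S_{m+1}}{\det S_m}=1+\langle a_{m+1},S_m^{-1}a_{m+1}\rangle\ge\frac{\langle a_{m+1},v'\rangle^2}{\langle v',S_mv'\rangle}\ge\frac1{512\,dK^2\sigma^2}.$$

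If $2d$ calls were made, we would have

$$\sigma^{2d}(512\,dK^2\sigma^2)^{-2d}\le\det S_{2d}\le\Big(\frac{\operatorname{tr}S_{2d}}d\Big)^d\le(9K^2)^d.$$

This gives $\sigma\ge1/(1536\,dK^3)$, contrary to the choice of $\sigma$.

Suppose now that some $y$ remains in $\mathbb X$ after Step 3.2. Each $g_i$ was obtained at a point of norm $\lambda$ with value above $\ell$. Its cut and (6) imply $\langle g_i,y\rangle\le\lambda M\le\lambda M|y|/\Gamma$. By Proposition 1, $\sum_i\langle g_i,y\rangle\ge-2dM|y|/\Gamma$. Therefore, for every $i$,

$$|\langle g_i,y\rangle|\le\frac{2dM(\lambda+1)}\Gamma|y|\le\frac{\sigma|y|}{2\sqrt d}\le\sigma\max_j|\langle e_j,y\rangle|,$$

where the last inequality uses (6). So $y$ satisfies (5), and Step 3.1 could not have ended. □

The three lemmas give the upper bound.

**Theorem 1** *Let $f\in\mathcal F(M,R)$ and $\kappa\ge2$. The deterministic variant of Algorithm 1 stops by the gap test within*

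$$C\min_d\big[d+\kappa^2\ln(\kappa\omega_d)\big]$$

*calls. The randomized variant always stops within $C\min_d\kappa^2\ln\big(\kappa(d+1)\omega_d/\delta\big)$ calls. In particular, $N\le C\Phi$.*

*Proof* For the deterministic variant, let $d_*$ attain the minimum, and let $A$ be the minimum value. Consider a pass with $K\ge\max\{\kappa,4d_*\}$. It has $d\ge d_*$ and $\Lambda\le2\kappa\omega_{d_*}$. By Lemmas 2 and 3, it needs at most $K/2+C\kappa^2\ln(K\omega_{d_*})$ calls to empty $\mathbb X$.

Since $\kappa^2\ln K\le2\kappa^2\ln\kappa+2\kappa\sqrt K$, this number is at most $K$ as soon as $K$ exceeds a sufficiently large absolute multiple of $A$. The budgets double, so the total is $O(A)$.

In the randomized variant, a pass with $K\ge\kappa$ needs at most $C\min_d\kappa^2\ln(K(d+1)\omega_d/\delta)$ calls, and the same argument applies.

For $\delta=0$, use the deterministic variant. For $\delta>0$, alternate the calls of separate runs of the two variants until one stops. By Lemma 1 this method is $\delta$-reliable, and it makes at most $C\Phi$ calls without using $M$ or $R$. □

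## 4 Lower bounds

We now choose units in which $\varepsilon=R=1$, so that $M=\kappa$. Any $\kappa$-Lipschitz convex function with $f(0)=0$ and $f(x)\ge|x|$ then belongs to $\mathcal F(M,R)$.

Methods may call the oracle outside $\mathcal X$. At the price of one more call, we assume that they evaluate the point they return. Throughout, $\delta\le1/4$, $r:=10/\kappa$, and $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $\kappa\to\infty$, uniformly in the other parameters.

### 4.1 Frames and balls

Let $b_d$ be the supremum of the radii of the $d$-dimensional balls that are centered at $0$ and contained in $\mathcal X+B$. Note that $b_d\ge1$.

**Proposition 2** *For every integer $s\ge2$, at least one of the following holds.*

*(i) There are orthonormal vectors $e_1,\dots,e_s$ with $se_i\in\mathcal X+B$ for all $i$.*

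*(ii) We have $\omega_{d-1}\le9s^2d\,b_d$ for $1\le d\le n$, and $\omega_m\le18s^4$ for some $m\le\min\{n,s-1\}$.*

*Proof* Start with $E=\{0\}$. Suppose that some $x\in\mathcal X$ has $|P_Ex|\le1$ and $\operatorname{dist}(x,E)\ge s$. Scale it down until $\operatorname{dist}(x,E)=s$. Then $e:=(x-P_Ex)/s$ is a unit vector orthogonal to $E$, and $se\in\mathcal X+B$. Enlarge $E$ by $e$ and repeat. If this can be done $s$ times, (i) holds.

Otherwise the process ends with a subspace $E$ of dimension $m<s$. By scaling,

$$\operatorname{dist}(x,E)\le s+s|P_Ex|\quad\text{for all }x\in\mathcal X.\tag{8}$$

We show that one cut then places $\mathcal X$ inside a multiple of the symmetric set $S:=(\mathcal X+B)\cap(-\mathcal X+B)$.

Let $Q:=\{g:\langle g,x\rangle\le1\ \forall x\in\mathcal X+B\}$. This is a compact convex subset of $B$ containing $0$. Let $z\in E^\perp\cap B$. By (8) and the minimax theorem, there is $e\in E\cap sB$ with $\langle z-e,x\rangle\le s$ for all $x\in\mathcal X$. Hence $(z-e)/(3s)\in Q$.

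Given $g\in Q$, take $z=-P_{E^\perp}g$. We obtain $g'\in Q$ such that

$$g'':=\frac{g+3sg'}{1+3s}\in Q\cap E.$$

Let $q$ be the centroid of $Q\cap E$. The Minkowski–Radon inequality states that a compact convex set $Q'$ of dimension at most $m$, with centroid $q$, satisfies $q-Q'\subset m(Q'-q)$. Therefore

$$q-g=3s(g'-q)+(1+3s)(q-g'')\in4s^2(Q-q).$$

Set $p:=-q$, and let $x\in\mathcal X$ satisfy $\langle p,x\rangle\le1$. The function $\langle\cdot,x\rangle$ is at most $2$ on $Q-q$. Hence, for all $g\in Q$,

$$\langle g,-x\rangle=\langle q-g,x\rangle+\langle p,x\rangle\le8s^2+1\le9s^2.$$

By the bipolar theorem, $-x\in9s^2(\mathcal X+B)$. We have proved that

$$\{x\in\mathcal X:\langle p,x\rangle\le1\}\subset9s^2S.\tag{9}$$

Next, let $0<t<\inf_{\dim F=d-1}\sup_{x\in S}\operatorname{dist}(x,F)$. By compactness of the Grassmannian, for some large $\varrho$ the set $S':=S\cap\varrho B$ has a point at distance greater than $t$ from each such $F$. Choose $y_1,\dots,y_d\in S'$ spanning a parallelepiped of maximal volume. Each $y_i$ is a farthest point of $S'$ from the span of the others, so its distance from that span exceeds $t$.

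It follows that $z=\sum_i\alpha_iy_i$ implies $|\alpha_i|\le|z|/t$. Since $S$ is symmetric and convex, it contains the ball of radius $t/d$ in the span of the $y_i$. Thus $t\le d\,b_d$, and (9) gives the first part of (ii).

If $m=n$, then $\omega_m=1$. Otherwise, each subspace of dimension $m+1$ meets $E^\perp$ nontrivially. If $z\in E^\perp$ is within distance $1$ of $x\in\mathcal X$, then $|P_Ex|\le1$, so $\operatorname{dist}(x,E)<s$ and $|z|\le s+1$. Hence $b_{m+1}\le s+1$, and the first part of (ii) yields $\omega_m\le18s^4$. □

### 4.2 The cost of a frame

The next construction uncovers at most a fraction of about $r^2$ of the remaining coordinates per call. Any coordinate still hidden could be a direction of descent.

**Lemma 4** *If alternative (i) of Proposition 2 holds with $s\ge\kappa^{60}$, then $N\ge T:=\lfloor\kappa^2\ln s/800\rfloor$.*

*Proof* Write $z_i:=\langle e_i,x\rangle$, and let $x^\perp$ be the component of $x$ orthogonal to all the $e_i$.

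*The instance.* Let $\tau_1,\dots,\tau_s$ be independent, with $\mathbb P(\tau_i=j)=r^2(1-r^2)^{j-1}$ for $j\ge1$. For $j\le T$ set

$$w_{ij}:=\begin{cases}1,&\tau_i<j,\\ r^{-2},&\tau_i=j,\\ 0,&\tau_i>j,\end{cases}$$

and set $w_{i,T+1}:=1$. Fix $k\le j\le T$ and condition on all weights with second index below $k$. The variables $w_{1j},\dots,w_{sj}$ are then independent, with mean $1$ and hence variance at most $r^{-2}$. Indeed, $w_{ij}=1$ if $\tau_i<k$. Otherwise its mean is $[1-(1-r^2)^{j-k}]+(1-r^2)^{j-k}=1$.

Let $\theta:=s^{-1/8}$. Let $\psi(a):=a^2$ for $|a|\le\theta$ and $\psi(a):=2\theta|a|-\theta^2$ otherwise. This function is convex, and $\psi(a)\le\min\{a^2,2\theta|a|\}$. Define the seminorms

$$\|z\|_j:=\inf\Big\{t>0:\sum_iw_{ij}\psi(z_i/t)\le1\Big\},\qquad\|z\|:=\|z\|_{T+1}.$$

They satisfy $\|z\|_j\le|z|/r$ and $\|z\|_j\le\|z\|/r^2$. Let $h(z)$ be the maximum of the following pieces, listed in this order:

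- the *sparse pieces* $|z_I|$, where $z_I$ is the restriction of $z$ to an index set $I$ with at most $s^{1/4}$ elements;
- the *numbered pieces* $\beta_j\|z\|_j$ for $j=1,\dots,T+1$, where $\beta_j:=2-j/(T+1)$.

If $\|z\|=1$, at most $\theta^{-2}$ coordinates exceed $\theta$ in absolute value, and the others form a vector of norm at most $1$. Hence

$$|z|\le\|z\|+\max_I|z_I|\le2h(z).\tag{10}$$

Set

$$f(x):=4h(z)-s^{-1/2}\sum_iz_i+|x^\perp|.$$

Then $f(0)=0$, $f(x)\ge|x|$, and $f$ has Lipschitz constant at most $8/r+2\le\kappa$. The oracle uses a fixed subgradient selection for each piece and for $|x^\perp|$, and it selects the first maximal piece of $h$.

*The pieces appear in order.* Consider an auxiliary run of at most $T$ calls, in which call $k$ is answered using only the sparse pieces and those numbered $j\le k$. Its $k$th query $z$ depends only on the method's random choices and on weights with second index below $k$. We show that the true oracle gives the same answer with high probability.

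For $z=0$ both oracles select the first piece. Otherwise normalize $\|z\|=1$, so that all numbered pieces are at most $2/r^2$. If a sparse piece exceeds this value, the answers agree. If none does, (10) gives $|z|\le3/r^2$. For $j\ge k$ and $0<t\le2$, the sum $\sum_iw_{ij}\psi(tz_i)$ then has conditional mean $\sum_i\psi(tz_i)$ and conditional variance at most $144\,\theta^2r^{-6}$.

Let $\xi:=1/(10T)$. By convexity, this mean is at least $1+\xi$ for $t=1+\xi$, and at most $1-\xi/2$ for $t=1/(1+\xi)$. By Chebyshev's inequality, except with probability $CT^3\theta^2r^{-6}$,

$$\|z\|_k\ge\frac1{1+\xi}\qquad\text{and}\qquad\|z\|_j\le1+\xi\quad\text{for all }j>k.$$

For $j>k$ we have $\beta_k/\beta_j\ge1+1/(2T+2)>(1+\xi)^2$. So piece $k$ exceeds all later pieces, and the answers agree.

Summing over $k$, the true and auxiliary runs coincide for $T$ calls except with probability

$$CT^4\theta^2r^{-6}\le Cs^{-1/60}\ln^4s=o(1).$$

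In particular, with probability $1-o(1)$ piece $T+1$ is not selected in these calls.

*The alternative instance.* Let $U:=\{i:\tau_i>T\}$. Its size is binomial with mean $s(1-r^2)^T\ge s^{3/4}$, so $|U|\ge s^{3/4}/2$ with probability $1-o(1)$. When $U\neq\emptyset$, draw $i$ uniformly from $U$, independently of the method.

Define $f_i$ and its oracle by deleting piece $T+1$ and all sparse pieces with $i\in I$. The remaining pieces vanish at $se_i$, so $f_i(se_i)=-\sqrt s$. Since $se_i\in\mathcal X+B$,

$$\inf_{\mathcal X}f_i\le\kappa-\sqrt s<-1.$$

The sparse pieces selected in $T$ calls on $f$ involve at most $Ts^{1/4}$ coordinates. Thus, with probability $1-o(1)$, no deleted piece is selected, and the runs on $f$ and $f_i$ coincide for $T$ calls.

Suppose that $N<T$. With probability $1/2-o(1)$, the corresponding method then stops on $f_i$ at an evaluated point $\hat x$ with $f_i(\hat x)=f(\hat x)\ge0$. This answer is wrong. Since $f_i$ is independent of the method's random choices, this contradicts $\delta\le1/4$. □

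### 4.3 The cost of a ball

We use three classical facts. Below, $Z$ denotes a standard normal variable.

- **(S)** [19] If $g$ is a standard Gaussian vector conditioned on a finite intersection of symmetric slabs, and $|v|=1$, then $\mathbb P(|\langle g,v\rangle|\le t)\ge\mathbb P(|Z|\le t)$ for all $t$.
- **(P)** [18] Marginals of log-concave functions are log-concave.
- **(BL)** [3] A probability distribution with a log-concave density with respect to the standard Gaussian measure has covariance at most the identity.

**Lemma 5** *Suppose that $\mathcal X+B$ contains a ball centered at $0$, of dimension $d\ge3\kappa^2\ln\kappa$ and radius $\Lambda\ge d$. Then*

$$N+2\ge\min\Big\{\frac d4,\ \frac{\kappa^2\ln\Lambda}{800},\ \frac{\kappa^2(\ln(1/\delta)-9)}{1500}\Big\}.$$

*Proof* Let $k:=N+1$. We may assume that $k\le d/4$ and $8r^2k\le\ln\Lambda$, and must prove that

$$\ln(1/\delta)\le9+15r^2(k+1).\tag{11}$$

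It suffices to treat $\delta>0$, because a $0$-reliable method is $\delta$-reliable for every $\delta$.

*The instance.* Identify the span of the ball with $\mathbb R^d$ and write $x=(z,x^\perp)$. The projection onto $\mathbb R^d$ of $\{x\in\mathcal X:|x^\perp|\le1,\ |x|\le\Lambda+1\}$ is compact and convex. Its support function is at least $\Lambda-1$ on unit vectors. Hence each $z$ with $|z|\le\Lambda-1$ is the projection of some $x\in\mathcal X$ with $|x^\perp|\le1$.

Let $J:=\lceil e^{r^2d}\rceil$, and let $A$ be a matrix with independent standard Gaussian rows $g_0,\dots,g_J\in\mathbb R^d$. Set

$$f(x):=\frac4{r\sqrt d}\max_{1\le l\le J}|\langle g_l,z\rangle|+\frac{\langle g_0,z\rangle}{2\sqrt d}+|x^\perp|.$$

The oracle selects the first maximizing vector $\pm g_l$. At $z=0$ it makes the same selection as at some fixed nonzero vector, so we may treat all queried $z$ as nonzero.

The assumption on $d$ gives $r^2d\ge100\ln d$. The following three properties hold with probability $1-o(1)$.

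1. All rows have norm at most $2\sqrt d$. Each row fails this with probability at most $e^{-d/2}$.
2. We have $\max_{l\ge1}|\langle g_l,z\rangle|\ge r\sqrt d\,|z|/2$ for all $z$. For a fixed unit $z$, the maximum is below $r\sqrt d$ with probability at most $\exp(-e^{r^2d/3})$. Apply this on an $(r/4)$-net of the sphere with at most $(12/r)^d$ points, and use property 1.
3. The squared distance from $g_0$ to the span of any $k$ other rows is at least $\frac d2e^{-8r^2k-4}$. Apply $\mathbb P(\chi^2_\nu\le t^2\nu)\le(\sqrt e\,t)^\nu$ with $\nu=d-k\ge d/2$ and $t=e^{-4r^2k-2}$, and sum over at most $J^k\le e^{2r^2dk}$ sets of rows.

Under properties 1 and 2, $f$ is $\kappa$-Lipschitz and $f(x)\ge|x|$.

Call $g_0$ and the rows selected so far *revealed*. Let $\mathcal T_j$ consist of the method's random choices, $g_0$, and the indices, signs and rows selected in the first $j$ calls. If the method stops early, repeat its last call. Given $\mathcal T_j$, the unrevealed rows are independent standard Gaussian vectors conditioned on a common intersection $\Pi_j$ of symmetric slabs. These slabs express that the row did not win at any of the $j$ calls.

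Let $G$ be the matrix of the $q\le k+1$ rows revealed in $k$ calls, in order of appearance and starting with $g_0$. Let $D_i$ be the distance from its $i$th row to the span of the preceding rows. Let $\Delta$ be the distance from $g_0$ to the span of the other rows of $G$. Define

$$L:=\prod_{i=1}^q\frac{\sqrt{d-i-1}}{D_i},\qquad\tau:=\frac{10\sqrt d}\Lambda.$$

Let $\mathcal E$ be the event that the method stops within $k$ calls, that its answer has $f(\hat x)\ge0$, and that $\Delta^2\ge d\tau^2$. This event is determined by $\mathcal T_k$. Since $\Lambda^2\ge d\,e^{8r^2k}$ and $\Lambda\ge d$, we shall need slightly more room than property 3 alone provides. Applying its proof with $J^k\le e^{3r^2dk/2}$ and $t=e^{-3r^2k-2}$ gives, with probability $1-o(1)$,

$$\Delta^2\ge\tfrac d2e^{-6r^2k-4}\ge\tfrac d2e^{-4}\Lambda^{-3/4}\ge100d/\Lambda\ge d\tau^2.$$

Hence $\mathbb P(\mathcal E)\ge1/3$.

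*Reliability bounds $L$ from above.* Let $v$ be uniform on the unit sphere of $\mathbb R^d$, independent of everything else. Then $Av$ is a standard Gaussian vector. Let $W_\eta$ be the cube with half-side $\eta$ centered at $(-\tau,0,\dots,0)$.

If $\eta$ is small and $Av\in W_\eta$, evaluating $f$ at a feasible point with $z=(\Lambda-1)v$ and $|x^\perp|\le1$ shows that $f^{\inf}<-1$. On $\mathcal E$ the answer is then wrong. Conditioning on $(A,v)$, we obtain

$$\mathbb P(\mathcal E,\ Av\in W_\eta)\le\delta\,\mathbb P(Av\in W_\eta)\le\delta\,\mathbb P(|Z|\le\eta)^{J+1}.\tag{12}$$

Given $\mathcal T_k$, the vector $Gv$ has the continuous density

$$y\mapsto(2\pi)^{-q/2}\Big(\prod_{i=1}^q\frac{\mathbb E\chi_{d-i}}{D_i}\Big)\big(1-\langle y,(GG^\top)^{-1}y\rangle\big)_+^{(d-q)/2-1}.$$

Here $\mathbb E\chi_\nu\ge\sqrt{\nu-1}$. At $y=(-\tau,0,\dots,0)$ the quadratic form equals $\tau^2/\Delta^2$, so the last factor is at least $1/2$ on $\mathcal E$. Applying (S) to the unrevealed rows, conditionally on $v$, gives

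$$\liminf_{\eta\to0}\frac{\mathbb P(Av\in W_\eta\mid\mathcal T_k)}{\mathbb P(|Z|\le\eta)^{J+1}}\ge\frac L2\quad\text{on }\mathcal E.$$

For cubes centered at $0$, the same limit is at least $L$ almost surely. Fatou's lemma and (12) yield

$$\mathbb E[L\,1_{\mathcal E}]\le2\delta,\qquad\mathbb E L\le1.$$

Use $\ln L\le\ln\delta+L/\delta$ on $\mathcal E$, and $\ln L\le L$ elsewhere. We conclude that

$$\mathbb E\ln L\le\tfrac13\ln\delta+3.\tag{13}$$

*Each call decreases $\mathbb E\ln L$ only slightly.* Condition on $\mathcal T_{j-1}$, and let $z$ be the next query. Let $J'$ be the number of unrevealed rows. Let $\alpha$ be the largest $|\langle g_l,z\rangle|$ over revealed rows with $l\ge1$, or $0$ if there are none.

Given that a specified unrevealed row wins with a positive sign, its density with respect to the Gaussian measure is proportional to

$$1_{\Pi_{j-1}}(g)\,1_{\{\langle g,z\rangle>\alpha\}}\,\Psi(\langle g,z\rangle)^{J'-1},$$

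where $\Psi(t)$ is the Gaussian measure of $\Pi_{j-1}\cap\{|\langle\cdot,z\rangle|\le t\}$. This density is log-concave by (P), so the covariance is at most the identity by (BL). By symmetry, the mean $\mu$ does not depend on the index of the row, and it becomes $-\mu$ for a negative sign. If the new row is the $i$th one revealed, the conditional mean of $D_i^2$ is therefore at most $d-i+1+|\mu|^2$.

Let $\pi$ be the probability, given $\mathcal T_{j-1}$, that a new row is revealed. For $\mu\neq0$, Jensen's inequality, (S) and $\mathbb Ee^{Z^2/4}=\sqrt2$ give

$$\pi|\mu|^2\le\mathbb E\Big[\max_{l\text{ unrevealed}}\langle g_l,\mu/|\mu|\rangle^2\ \Big|\ \mathcal T_{j-1}\Big]\le4\ln(\sqrt2J).$$

Since $\ln y\le y-1$ and $d-i-1\ge d/2$, the expected contribution of this call to $-2\ln L$ is at most

$$\frac{2+4\ln(\sqrt2J)}{d/2}\le10r^2.$$

The same bound holds for the contribution of $g_0$. Hence $\mathbb E\ln L\ge-5r^2(k+1)$. Together with (13), this proves (11). □

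It remains to combine the two obstructions.

**Theorem 2** *Let $\mathcal X\subset\mathbb R^n$ be closed and convex with $0\in\mathcal X$, and let $\kappa\ge\kappa_0$ and $0\le\delta\le1/4$. If $\Phi\ge800\kappa^2\ln\kappa$, then $c\Phi\le N\le C\Phi$. In all cases, (3) holds.*

*Proof* The upper bounds follow from Theorem 1 and $\Phi\ge\kappa^2\ln\kappa$. If $\Phi<800\kappa^2\ln\kappa$, the lower bound in (3) is immediate. Otherwise set $s:=\lfloor\exp(\Phi/(12\kappa^2))\rfloor$. Then

$$s\ge\kappa^{60},\qquad\Phi/13\le\kappa^2\ln s\le\Phi/12.$$

If alternative (i) of Proposition 2 holds, Lemma 4 gives $N\ge c\Phi$.

Suppose that (ii) holds. Using the index $m$ in (2), and $18\kappa\le s$, we get

$$\Phi\le5\kappa^2\ln s+\min\{m,\ \kappa^2\ln s+\kappa^2\ln(1/\delta)\}.$$

Hence $m\ge\Phi/2$ and $\kappa^2\ln(1/\delta)\ge\Phi/2$.

Let $d:=\lceil\Phi/2\rceil$, so that $3\kappa^2\ln\kappa\le d\le m<s$. Using the index $d-1$ in (2) gives $\kappa\omega_{d-1}\ge\exp(\Phi/(2\kappa^2))\ge s^6$. By (ii),

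$$b_d\ge\frac{s^6}{9\kappa s^2d}>s.$$

Lemma 5 applies with $\Lambda=s$. Each of its three terms is at least a constant multiple of $\Phi$, so again $N\ge c\Phi$. □

## 5 Examples

Table 1 lists the order of $\Phi$, and hence of $N+\kappa^2\ln\kappa$, for several standard sets. The starting point is the origin.

**Table 1** Order of $\Phi$, up to absolute factors, for $\kappa\ge\kappa_0$ and $\delta\le1/4$

| Feasible set | Order of $\Phi$ |
|---|---|
| Second-order cone | $\kappa^2\ln\kappa$ |
| Orthant $\mathbb R^b_+$, or semidefinite cone of order $b$ | $\kappa^2\ln(\kappa b)$ |
| $\mathbb R^a\times\mathbb R^b_+$ | $\kappa^2\ln(\kappa(b+1))+\min\{a,\ \kappa^2\ln((a+1)/\delta)\}$ |
| Ball of radius $D\ge R$ | $\kappa^2\ln\kappa+\min\{\kappa^2\ln(D/R),\ n,\ \kappa^2\ln((n+1)/\delta)\}$ |

For the second-order cone, taking $p$ along the axis gives $\omega_0\le\sqrt2$. For the orthant and the semidefinite cone, take $p$ to be the normalized all-ones vector or identity matrix. This gives $\omega_0\le\sqrt b$.

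Conversely, suppose that $\mathcal X$ contains $b$ orthogonal rays from the origin. For any $p\in B$, at least half of their unit vectors $e$ satisfy $|\langle p,e\rangle|\le\sqrt{2/b}$. If $\dim F\le b/4$, one of these vectors is at distance at least $1/\sqrt2$ from $F$. Thus $(d+1)\omega_d\ge\sqrt b/4$ for every $d$. Since $\kappa^2\ln(d+1)\le d+2\kappa^2\ln\kappa$, it follows that $\Phi\ge c\kappa^2\ln(\kappa b)$.

For $\mathbb R^a\times\mathbb R^b_+$, we also have $\omega_d=\infty$ for $d<a$, while $F=\mathbb R^a$ gives $\omega_a\le\sqrt{b+1}$. For the ball, $\omega_d=D/R$ for all $d<n$. For any set of diameter $D\ge R$, $\omega_0\le D/R$.

The third row has a primal meaning. Let $f$ be the dual function obtained by relaxing $a$ linear equalities and $b$ linear inequalities in a maximization problem with a linear objective. By linear programming duality, an empty level set provides a convex combination of the subproblem solutions that satisfies all the relaxed constraints exactly. This combination is $\varepsilon$-optimal for the convexified problem. For $f\in\mathcal F(M,R)$, Theorem 1 produces it from $O(a+\kappa^2\ln(\kappa(b+1)))$ subproblem solutions.

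## 6 Concluding remarks

For exact oracles and the class $\mathcal F(M,R)$ with $\kappa\ge\kappa_0$, the widths $\omega_d$ determine the worst-case cost of reliable stopping on every closed convex set, in the sense of (3). Only two geometric features can push that cost above the order $\kappa^2\ln\kappa$: a long orthogonal frame and a large ball. When no risk of error is accepted, the gap test is optimal among all stopping rules, in the same sense.

The additive term $\kappa^2\ln\kappa$ cannot simply be deleted from (3), since problems on an interval, for example, are solved much faster by bisection. A characterization below this threshold remains open. We have not optimized the constants, and we make no claim about practical performance. Bundle compression, and inexact oracles of the kind treated in [6], are not covered by our analysis.
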